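# INCREMENTALISM COSTS A LOGARITHMIC FACTOR: HYBRID GRADIENT METHODS FOR SMOOTH CONVEX SUMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsekas connected the incremental gradient method ($\mu=0$) with steepest descent ($\mu=\infty$) by a one-parameter class of methods, and proved convergence for convex quadratic data blocks and unspecified small stepsizes. We give a quantitative version of his theorem for $m$ arbitrary differentiable convex blocks, processed in any order, whose sum attains its minimum and has an $L$-Lipschitz gradient. No smoothness constant of an individual block enters. The stepsize is $1/(6L\Lambda)$, where $\Lambda$ is $1+\log_2m$ at $\mu=0$, is of order $\log\log m$ at $\mu=1$, and is at most $2$ for $\mu\ge2$. Under quadratic growth with condition number $\kappa$, the iterates approach an explicit neighborhood of the solution set with ratio $1-\Omega(1/(\kappa\Lambda))$ per cycle, and they converge linearly to a solution if $\mu$ grows geometrically. For fixed $\mu$, constant stepsizes, and large $\kappa$, the order $\kappa\Lambda$ is optimal, even for linear least squares. For $\mu=0$, the result improves the best known deterministic bounds for general convex blocks by a factor of up to $m/\log m$.

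**Key words.** incremental gradient methods, convex programming, least squares, rate of convergence, triangular truncation

**AMS subject classifications.** 65K05, 65F10, 90C25

## 1. Introduction.

Our subject is the problem

$$
\text{minimize}\quad f(x)=\sum_{i=1}^m f_i(x)\qquad\text{subject to}\quad x\in\Re^n, \tag{1}
$$

in which the *data blocks* $f_i:\Re^n\to\Re$ are convex and differentiable. Norms are Euclidean, and a prime denotes transposition.

Bertsekas [Ber97] proposed the following hybrid methods for (1). Given $x^k$, a stepsize $\alpha^k>0$, and a parameter $\mu=\mu(k)\ge0$, a cycle through the blocks computes

$$
\psi_0=x^k,\qquad \psi_i=x^k-\alpha^k\sum_{j=1}^i w_{ij}(\mu)\nabla f_j(\psi_{j-1}),\quad i=1,\dots,m,\qquad x^{k+1}=\psi_m, \tag{2}
$$

where

$$
w_{ij}(\mu)=(1+\mu+\dots+\mu^{i-j})\,\xi_j(\mu),\qquad \xi_j(\mu)=\frac1{1+\mu+\dots+\mu^{m-j}}. \tag{3}
$$

A cycle uses one gradient of each block and can be carried out with $O(n)$ storage. The choice $\mu=0$ gives the incremental gradient method, and the limit $\mu\to\infty$ gives steepest descent.

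The main result of [Ber97], Propositions 2.1 and 2.2 there, treats positive semidefinite quadratic blocks with a positive definite sum. For fixed $\mu$ and a small constant stepsize $\alpha$, the iterates have a limit $x(\alpha,\mu)$, which tends to the solution as $\alpha\to0$ or $\mu\to\infty$. They converge to the solution itself if $\alpha^k\to0$ and $\sum_k\alpha^k=\infty$. They converge to it linearly if $\alpha$ is a small constant and $\mu(k)$ grows geometrically. The admissible stepsizes and the size of the error are not quantified, and the nonquadratic case is announced without proof.

Later work has concentrated on $\mu=0$. Convergence is studied in [Sol98], [BeT00], and rates in [GOP19], [MKR20], [LiZ24], [CaD24], [KCY25]; see [Emm26] for a recent survey. These rates are expressed through Lipschitz constants $L_i$ of the individual gradients $\nabla f_i$. Put $L_\Sigma=\sum_iL_i$ and $L_{\max}=\max_iL_i$. Let $x^*$ be a solution, $f^*=f(x^*)$, and $R=\|x^0-x^*\|$. For convex blocks in an arbitrary order, the bound of Liu and Zhou [LiZ24], which refines that of [MKR20], is

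$$
f(x^K)-f^*=O\!\left(\frac{\sqrt{mL_\Sigma L_{\max}}\,R^2}{K}+\Big(\frac{L_\Sigma\, m\sum_i\|\nabla f_i(x^*)\|^2\,R^4}{K^2}\Big)^{1/3}\right), \tag{4}
$$

up to logarithms of $K$. If $f$ is $\sigma$-strongly convex, the corresponding bounds need at least of order $L_\Sigma/\sigma$ cycles to halve the initial error.

Better estimates are known under further assumptions: strong convexity of every block [MKR20], a new random order in every cycle [Liu26], or a generalized linear model [CLD24]. Exact linear convergence can also be obtained by storing all block gradients [BHG07] or by enlarging the batches [FrS12].

Steepest descent, on the other hand, is governed by the Lipschitz constant $L$ of $\nabla f$, which can be as small as $L_\Sigma/m$.

*Example* 1. Suppose that $L_i=1$ for all $i$, and that each coordinate of $x$ appears in at most $\Delta$ blocks. Adding the quadratic upper bounds for the blocks shows that $L\le\Delta$, while $L_\Sigma=m$. If $f$ is $\sigma$-strongly convex, steepest descent halves the error in $O(\Delta/\sigma)$ cycles. The bounds above give the incremental method only $O(m/\sigma)$ cycles to do the same.

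For linear systems this gap is known to be an artifact of the analysis. Oswald [Osw94] showed that optimally relaxed SOR loses at most a factor of order $\log m$ against steepest descent, and that this loss can occur. Related bounds hold for Kaczmarz methods [OsZ15] and for cyclic coordinate descent on quadratics [SuH15]. They rest on the logarithmic norm of the triangular truncation of a matrix [KwP70]. That tool does not apply directly to nonquadratic blocks, whose curvatures are met at different points and need not add up to a Hessian of $f$.

In this paper we show that the loss is logarithmic for all convex blocks, and we determine how it depends on $\mu$. The answer is given by

$$
\nu(\mu)=\sum_{i=1}^m\xi_i(\mu),\qquad \Lambda(\mu)=1+\log_2\nu(\mu). \tag{5}
$$

The function $\Lambda$ is nonincreasing, with

$$
\Lambda(0)=1+\log_2m,\qquad \Lambda(1)=1+\log_2\Big(1+\frac12+\dots+\frac1m\Big),\qquad 1\le\Lambda(\mu)\le2\quad\text{for }\mu\ge2 .
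$$

Section 2 extends the theorem of [Ber97] to convex blocks, with explicit constants, for all stepsizes up to $1/(6L\Lambda(\mu))$. Under quadratic growth with modulus $\sigma$, the number of cycles that halves the transient error is $O(L\Lambda(\mu)/\sigma)$. Without any growth condition, a suitable constant stepsize gives, for $\mu=0$,

$$
f(\bar x^K)-f^*=O\!\left(\frac{L(1+\log m)R^2}{K}+\Big(\frac{L\,\big(\sum_i\|\nabla f_i(x^*)\|\big)^2R^4}{K^2}\Big)^{1/3}\right), \tag{6}
$$

where $\bar x^K$ is the average of $x^1,\dots,x^K$. The last iterate satisfies the same bound up to logarithms of $K$. In Example 1 with bounded $\Delta$, this improves the first term of (4) by a factor of order $m/\log m$, and the second by at least $m^{1/3}$. To our knowledge, it is the first such bound for general convex blocks in which only the smoothness of the sum appears.

Section 3 shows that, for constant parameters and $L/\sigma\ge3000$, the factor $\Lambda(\mu)$ is necessary for every $m$ and $\mu$. It also shows that our estimate of the limiting cost has the right order. For $\mu=0$, the necessity of the logarithm is essentially Oswald's result.

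## 2. Convergence of the hybrid method for convex blocks.

Throughout this section we assume the following.

**Assumption A.** The functions $f_i$ are convex and differentiable, $\nabla f$ is Lipschitz continuous with constant $L$, and the set $X^*$ of minimizers of $f$ is nonempty.

Let $d(x)$ be the distance from $x$ to $X^*$. Some statements also require the quadratic growth condition

$$
f(x)-f^*\ge\frac\sigma2\,d(x)^2\qquad\forall\,x, \tag{7}
$$

with $\sigma>0$, and we then write $\kappa=L/\sigma$. This condition holds if $f$ is strongly convex, and it holds for every linear least squares problem.

The vectors $g_j^*=\nabla f_j(x^*)$ do not depend on the choice of $x^*\in X^*$; see (20) below. We measure the disagreement among the blocks by

$$
\Gamma(\mu)=\sum_{j=2}^m w_{j-1,1}(\mu)\,\|g_j^*\|. \tag{8}
$$

From (3) we have $w_{j-1,1}\le1$, and $w_{j-1,1}\le\mu^{j-1-m}$ if $\mu>0$. Hence, with $G=\max_j\|g_j^*\|$,

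$$
\Gamma(\mu)\le G\gamma(\mu),\qquad \gamma(\mu)=\begin{cases}m&\text{if }\mu\le1,\\ \min\{m,\,1/(\mu-1)\}&\text{if }\mu>1.\end{cases} \tag{9}
$$

Our first result is the counterpart of Proposition 2.1 of [Ber97].

**PROPOSITION 2.1.** *Let Assumption* A *hold, and let $\{x^k\}$ be generated by* (2)–(3) *with*

$$
0<\alpha^k\le\frac1{6L\Lambda(\mu(k))}. \tag{10}
$$

*Then for all $k$ and all $x^*\in X^*$,*

$$
\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\alpha^k\big(f(x^{k+1})-f^*\big)+18L(\alpha^k)^3\,\Gamma(\mu(k))^2. \tag{11}
$$

*Moreover:*

(a) *If $\alpha^k\equiv\alpha$ and $\mu(k)\equiv\mu$, then for all $K\ge1$,*

$$
f(\bar x^K)-f^*\le\frac{d(x^0)^2}{\alpha K}+18L\alpha^2\Gamma(\mu)^2. \tag{12}
$$

*If also $\alpha\le1/\big(6L\Lambda(\mu)\sqrt{1+\ln K}\big)$, then*

$$
f(x^K)-f^*\le\frac{3\,d(x^0)^2}{\alpha K}+27(2+\ln K)L\alpha^2\Gamma(\mu)^2. \tag{13}
$$

(b) *If $\alpha^k\equiv\alpha$, $\mu(k)\equiv\mu$, and* (7) *holds, then*

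$$
d(x^k)^2\le\Big(1+\frac{\alpha\sigma}2\Big)^{-k}d(x^0)^2+36\kappa\alpha^2\Gamma(\mu)^2. \tag{14}
$$

*If in addition the blocks are quadratic and the Hessian of $f$ is positive definite, then a cycle is a contraction with modulus $(1+\alpha\sigma/2)^{-1/2}$. Its fixed point satisfies $f(x(\alpha,\mu))-f^*\le18L\alpha^2\Gamma(\mu)^2$.*

(c) *If* (7) *holds, $\sum_k\alpha^k=\infty$, and $\alpha^k\Gamma(\mu(k))\to0$, then $d(x^k)\to0$.*

*Proof.* We need three lemmas. They refer to a fixed vector $y$ and to the functions

$$
\chi_i(v)=f_i(y+v)-f_i(y)-\nabla f_i(y)'v .
$$

These functions are convex and nonnegative, vanish at $0$, and satisfy

$$
\sum_{i=1}^m\chi_i(v)\le\frac L2\|v\|^2\qquad\forall\,v. \tag{15}
$$

For a sequence of vectors $e=(e_1,\dots,e_m)$ and an interval of indices $I$, let $e_I=\sum_{i\in I}e_i$. Define the seminorm

$$
V(e)=\max\Big(\sum_I\|e_I\|^2\Big)^{1/2},
$$

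where the maximum is over all collections of disjoint intervals.

The first lemma adapts the usual proof of cocoercivity to gradients taken at different points.

**LEMMA 2.1.** *Given vectors $u_1,\dots,u_m$, let*

$$
\delta_i=\nabla f_i(y+u_i)-\nabla f_i(y),\qquad \beta_i=f_i(y)-f_i(y+u_i)+\nabla f_i(y+u_i)'u_i,\qquad \beta=\sum_{i=1}^m\beta_i .
$$

*Then $\beta_i\ge0$, $\ V(\delta)^2\le2L\beta$, and $\beta\le\sum_i\chi_i(2u_i)$.*

*Proof.* We have $\delta_i=\nabla\chi_i(u_i)$ and $\beta_i=\delta_i'u_i-\chi_i(u_i)$. Convexity therefore gives

$$
\delta_i'v\le\beta_i+\chi_i(v)\qquad\forall\,v .
$$

Taking $v=0$ shows that $\beta_i\ge0$. Summing over $i\in I$, using (15), and taking $v=\delta_I/L$ gives $\|\delta_I\|^2\le2L\sum_{i\in I}\beta_i$. This proves the bound on $V(\delta)$. Finally, taking $v=2u_i$ gives $2\beta_i\le2\delta_i'u_i\le\beta_i+\chi_i(2u_i)$. □

Inequality (15) applies only when all blocks are displaced by the same vector. To handle different displacements $u=(u_1,\dots,u_m)$, define

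$$
|u|=\sup_{s\ne0}\Big(\frac2{Ls^2}\sum_{i=1}^m\chi_i(su_i)\Big)^{1/2}. \tag{16}
$$

**LEMMA 2.2.** *The function $|\cdot|$ is a seminorm. If $v_1,\dots,v_p$ are vectors and each $u_i$ has the form $a_iv_{r(i)}$ with $a_i\in[0,1]$, then*

$$
|u|^2\le\sum_{r=1}^p\|v_r\|^2. \tag{17}
$$

*Proof.* By convexity and nonnegativity, $\chi_i(su_i)\le\chi_i(sv_{r(i)})\le\sum_r\chi_i(sv_r)$. Summing over $i$ and using (15) gives (17). In particular, $|u|$ is always finite.

Homogeneity is clear. For the triangle inequality, take $t>|u|$ and $\tilde t>|\tilde u|$, and put $\theta=t/(t+\tilde t)$. Then

$$
\sum_i\chi_i\big(s(u_i+\tilde u_i)\big)\le\theta\sum_i\chi_i\Big(\frac{su_i}\theta\Big)+(1-\theta)\sum_i\chi_i\Big(\frac{s\tilde u_i}{1-\theta}\Big)\le\frac{Ls^2}2\Big(\frac{t^2}\theta+\frac{\tilde t^2}{1-\theta}\Big)=\frac{Ls^2}2(t+\tilde t)^2 .
$$

Hence $|u+\tilde u|\le|u|+|\tilde u|$. □

The next lemma takes the place of the triangular truncation bound. It writes the weights (3) as an average over random batches, and then applies the dyadic decomposition used in the Rademacher–Menshov inequality. We set $w_{ij}=0$ for $j>i$.

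**LEMMA 2.3.** *Let $u_i=\sum_{j=1}^m\big(1-w_{i-1,j}(\mu)\big)e_j$ for $i=1,\dots,m$. Then $|u|\le\Lambda(\mu)V(e)$. If $\sum_je_j=0$, then also $|u|\le\sum_{j=2}^mw_{j-1,1}(\mu)\|e_j\|$.*

*Proof.* For $l<m$ we have $1-\xi_l=\mu\xi_l/\xi_{l+1}$. Multiplying these identities and using (3), we obtain

$$
1-w_{ij}=\prod_{l=j}^i(1-\xi_l),\qquad 1\le j\le i<m. \tag{18}
$$

Place a cut after block $l$ with probability $\xi_l$, independently for $l=1,\dots,m$; note that $\xi_m=1$. The cuts divide the blocks into $N$ consecutive batches, and $\mathrm E[N]=\nu(\mu)$. Let $p(i)$ be the first index of the batch that contains $i$. By (18), $\mathrm P(p(i)\le j)=1-w_{i-1,j}$ for all $i$ and $j$. Thus

$$
u=\mathrm E[U],\qquad\text{where } U_i=e_{p(i)}+\dots+e_m .
$$

Fix the cuts, and number the batches $1,\dots,N$ starting from the last one. If block $i$ is in batch $r$, then $U_i$ is the sum of the $e_j$ over batches $1,\dots,r$. The binary expansion of $r$ splits $\{1,\dots,r\}$ into dyadic intervals $\{a2^l+1,\dots,(a+1)2^l\}$, with at most one interval for each level $l=0,\dots,\lfloor\log_2N\rfloor$.

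Accordingly $U=\sum_lU^{(l)}$, where each $U^{(l)}_i$ is either zero or the sum of the $e_j$ over one dyadic interval of level $l$. The dyadic intervals of one level correspond to disjoint intervals of blocks, so (17) gives $|U^{(l)}|\le V(e)$. By Lemma 2.2 and the concavity of the logarithm,

$$
|u|\le\mathrm E|U|\le\mathrm E[1+\log_2N]\,V(e)\le\Lambda(\mu)V(e).
$$

Now suppose that $\sum_je_j=0$. Subtracting $\mathrm P(p(i)=1)\sum_je_j$ from $u_i$ gives

$$
u_i=\sum_{j=2}^m\mathrm P\big(1<p(i)\le j\big)\,e_j .
$$

The event $1<p(i)\le j$ requires a cut after one of the blocks $1,\dots,j-1$. By (18), its probability is at most $w_{j-1,1}$. Applying (17) to each term of the sum, and then the triangle inequality, proves the second bound. □

We return to the proposition. Consider the $k$th cycle, and drop the index $k$ from $\alpha$ and $\mu$. Apply the lemmas with

$$
y=x^{k+1},\qquad u_i=\psi_{i-1}-y,\qquad g_i=\nabla f_i(\psi_{i-1}),\qquad r=f(y)-f^* .
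$$

Since $w_{mj}=1$, we have $y=x^k-\alpha\sum_jg_j$. For any vector $z$, convexity gives

$$
f_i(z)\ge f_i(\psi_{i-1})+g_i'(z-\psi_{i-1})=f_i(y)-\beta_i+g_i'(z-y).
$$

Also $\|x^k-z\|^2\ge\|y-z\|^2+2\alpha\sum_ig_i'(y-z)$. Combining the two relations, we obtain

$$
\|y-z\|^2\le\|x^k-z\|^2-2\alpha\big(f(y)-f(z)\big)+2\alpha\beta. \tag{19}
$$

An inequality of this form is also the starting point of [MKR20] and [LiZ24]. What is new is the estimate of $\beta$.

By (2), $u_i=\alpha\sum_j(1-w_{i-1,j})g_j$. We decompose

$$
g_j=\delta_j+\tilde\delta_j+g_j^*,\qquad \tilde\delta_j=\nabla f_j(y)-g_j^* .
$$

Apply Lemma 2.1 twice, once with the displacements $u_i$ and once with all displacements equal to $x^*-y$. In the second case, the quantity $\beta$ of the lemma equals $r$, because $\nabla f(x^*)=0$. This gives

$$
V(\delta)\le\sqrt{2L\beta},\qquad V(\tilde\delta)\le\sqrt{2Lr}. \tag{20}
$$

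The second inequality holds for every $y$, so $\nabla f_j$ is constant on $X^*$.

We now use the first bound of Lemma 2.3 for $\delta+\tilde\delta$, and the second bound for $g^*$, whose sum is zero. The result is

$$
|u|\le\alpha\Lambda(\mu)\sqrt{2L}\,\big(\sqrt\beta+\sqrt r\big)+\alpha\Gamma(\mu). \tag{21}
$$

On the other hand, Lemma 2.1 and (16) with $s=2$ give $\beta\le2L|u|^2$. Put $\epsilon=2\alpha L\Lambda(\mu)$, so that $\epsilon\le1/3$ by (10). Then

$$
\sqrt\beta\le\epsilon\big(\sqrt\beta+\sqrt r\big)+\sqrt{2L}\,\alpha\Gamma(\mu).
$$

Hence $\sqrt\beta\le\frac32\big(\epsilon\sqrt r+\sqrt{2L}\,\alpha\Gamma(\mu)\big)$. Squaring, we obtain

$$
\beta\le\theta r+\eta,\qquad\text{where }\ \theta=18\big(\alpha L\Lambda(\mu)\big)^2\le\tfrac12,\quad \eta=9L\alpha^2\Gamma(\mu)^2. \tag{22}
$$

Substituting (22) in (19) with $z=x^*$ proves (11).

(a) Let $r_k=f(x^k)-f^*$, and let $S_j$ be the average of $r_{K-j+1},\dots,r_K$. Summing (11), with $x^*$ the solution nearest to $x^0$, gives

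$$
S_K\le\frac{d(x^0)^2}{\alpha K}+2\eta .
$$

By convexity of $f$, this implies (12).

For (13) we use the suffix averaging device of [ShZ13]. Let $1\le j<K$. Sum (19) over $k=K-j,\dots,K-1$ with $z=x^{K-j}$, and use (22). This gives $(1-\theta)S_j\le r_{K-j}+\eta$. Since $r_{K-j}=(j+1)S_{j+1}-jS_j$, it follows that

$$
S_j\le\Big(1-\frac\theta{j+1}\Big)^{-1}\Big(S_{j+1}+\frac\eta{j+1}\Big).
$$

The additional stepsize restriction gives $2\theta\ln K\le1$. Therefore

$$
\prod_{j=2}^K(1-\theta/j)^{-1}\le\exp(2\theta\ln K)<3 .
$$

Thus $r_K=S_1\le3(S_K+\eta\ln K)$, which proves (13).

(b) Apply (11) with $x^*$ the solution nearest to $x^k$, and use (7). With $t_k=\alpha^k\sigma/(2+\alpha^k\sigma)$, we obtain

$$
d(x^{k+1})^2\le(1-t_k)\,d(x^k)^2+t_k\cdot36\kappa\big(\alpha^k\Gamma(\mu(k))\big)^2. \tag{23}
$$

For constant parameters this yields (14).

For quadratic blocks, a cycle is an affine map. Its linear part is the cycle for the problem obtained by deleting the linear terms of the blocks. That problem has $X^*=\{0\}$ and $\Gamma=0$, so (14) gives the stated contraction modulus. The bound on the cost is (11) with $x^k=x^{k+1}=x(\alpha,\mu)$.

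(c) The stepsizes are bounded and have an infinite sum, so $\sum_kt_k=\infty$. Then (23) gives

$$
\limsup_{k\to\infty}d(x^k)^2\le36\kappa\limsup_{k\to\infty}\big(\alpha^k\Gamma(\mu(k))\big)^2=0 .\qquad\square
$$

The bound (6) follows from (12) by taking $\alpha$ to be the smaller of $1/(6L\Lambda)$ and $\big(R^2/(L\Gamma^2K)\big)^{1/3}$.

We next extend the linear convergence result, Proposition 2.2 of [Ber97], to nonquadratic blocks and nonunique solutions.

**PROPOSITION 2.2.** *Let Assumption* A *and* (7) *hold. Suppose that $\alpha^k\equiv\alpha$ satisfies* (10), *and that $\mu(k)\ge q^k$ for some $q>1$ and all large $k$. Then $\{x^k\}$ converges to some $x^\infty\in X^*$, and $\|x^k-x^\infty\|=O(\rho^k)$ for every $\rho$ with*

$$
\max\big\{(1+\alpha\sigma/2)^{-1/2},\ 1/q\big\}<\rho<1 .
$$

*The stepsize $\alpha=1/\big(6L(1+\log_2m)\big)$ is admissible for every sequence $\{\mu(k)\}$. The stepsize $\alpha=1/(12L)$ is admissible if $\mu(k)\ge2$ for all $k$.*

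*Proof.* By (9), $\Gamma(\mu(k))=O(q^{-k})$, so (23) gives $d(x^k)=O(\rho^k)$. Let $z^k$ be the solution nearest to $x^k$. Summing (11) with $x^*=z^k$ gives, for all $l\ge k$,

$$
\|x^l-z^k\|^2\le d(x^k)^2+18L\alpha^3\sum_{t\ge k}\Gamma(\mu(t))^2=O(\rho^{2k}).
$$

Hence $\sup_{l\ge k}\|x^l-x^k\|=O(\rho^k)$. The sequence therefore converges at the stated rate, and its limit lies in the closed set $X^*$. The last two statements follow from the values of $\Lambda$ listed after (5). □

The proofs give three further results with little change.

(1) *Individual Lipschitz constants.* Suppose that constants $L_i$ are known and $L\le L_\Sigma$. In Lemma 2.3, each $u_i$ is an average of interval sums, so $\|u_i\|\le V(e)$. Since $\chi_i(v)\le(L_i/2)\|v\|^2$, it follows that $|u|\le\sqrt{L_\Sigma/L}\,V(e)$. Thus $\Lambda(\mu)$ may be replaced throughout by $\min\{\Lambda(\mu),\sqrt{L_\Sigma/L}\}$. In particular, the stepsize $1/(6L_\Sigma)$ is always admissible. With this replacement, (6) is never worse than (4), apart from constants and logarithms of $K$.

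(2) *Order of the blocks.* Inequality (11) concerns a single cycle. The order may therefore change arbitrarily between cycles if $\Gamma(\mu)$ is replaced by $G\gamma(\mu)$.

Suppose instead that the order is uniformly random, drawn either once or in every cycle, and that the parameters are fixed in advance. Then (11) holds in expectation with $\Gamma^2$ replaced by $\Lambda^2\sum_i\|g_i^*\|^2$. Indeed, the proof of Lemma 2.3 allows $\Gamma$ in (21) to be replaced by the average over the cuts of

$$
\sum_l\Big(\sum_{I\text{ of level }l}\|g_I^*\|^2\Big)^{1/2}.
$$

For an interval $I$ of $b$ positions, the mean of $\|g_I^*\|^2$ over the order is at most $(b/m)\sum_i\|g_i^*\|^2$, because $\sum_ig_i^*=0$. Minkowski's inequality completes the argument.

(3) *Scaling.* Multiplying the gradients in (2) by a fixed positive definite symmetric matrix $S$ amounts to applying the method to the convex blocks $f_i(S^{1/2}\,\cdot\,)$. The stepsize and the linear rate then depend only on the constants $L$ and $\sigma$ of the scaled sum. A scaling that is good for steepest descent is thus good for every member of the class, up to the factor $\Lambda(\mu)$, whatever it does to the individual blocks. This supports the use of scaling recommended in [Ber97].

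## 3. Sharpness and discussion.

Consider convex quadratic blocks whose sum has a Hessian with eigenvalues in $[\sigma,L]$. By Proposition 2.1(b), the stepsize $1/(6L\Lambda(\mu))$ gives a cycle whose linear part has spectral radius at most

$$
\Big(1+\frac1{12\kappa\Lambda(\mu)}\Big)^{-1/2}\le1-\frac1{26\,\kappa\Lambda(\mu)} .
$$

We now show that no constant stepsize does essentially better in the worst case. The example uses a discrete Hilbert transform, in the spirit of the Toeplitz examples of [Osw94].

**PROPOSITION 3.1.** *Let $m\ge1$, $\mu\ge0$, and $\kappa=L/\sigma\ge3000$. There are blocks $f_i(x)=\frac12\|A_ix\|^2$, with the eigenvalues of $\nabla^2f$ in $[\sigma,L]$, such that for every $\alpha>0$ the linear map $x^k\mapsto x^{k+1}$ defined by* (2)–(3) *has spectral radius at least*

$$
1-\frac{90}{\kappa\Lambda(\mu)} .
$$

*Proof.* We first select the blocks that will be nonzero. Let $i_1=1$. Given $i_r$, let $i_{r+1}$ be the smallest $i\le m$ with $\xi_{i_r}+\dots+\xi_{i-1}\ge1$, as long as such an index exists. This produces indices $i_1<\dots<i_N$.

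These indices split $\{1,\dots,m\}$ into $N$ intervals, on each of which the $\xi_i$ sum to less than $2$. Hence $\nu(\mu)<2N$ and $\Lambda(\mu)<2+\log_2N$. By (18), the numbers $W_{rs}=w_{i_r-1,\,i_s}$ satisfy

$$
0\le1-W_{rs}\le\exp\big(-(r-s)\big),\qquad s<r. \tag{24}
$$

Suppose that $\ln N<8$, so that $\Lambda(\mu)<14$. Take $f_1(x)=\frac12(Lx_1^2+\sigma x_2^2)$, and let the other blocks be zero. The method is then steepest descent, whose spectral radius is at least $1-2/\kappa\ge1-28/(\kappa\Lambda(\mu))$.

From now on let $\ln N\ge8$, so that $\Lambda(\mu)\le1.7\ln N$. We identify $\Re^{2N}$ with $\mathbb C^N$, write $\mathrm i$ for the imaginary unit, and use a superscript $H$ for the conjugate transpose.

Let $v=(1,\dots,1)'/\sqrt N$. Let $C$ be the real antisymmetric circulant matrix with entries $C_{rs}=c_{r-s}$, where

$$
c_0=0,\qquad c_l=\frac1N\cot\frac{\pi l}N\quad\text{for }0<|l|<N .
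$$

We have $Cv=0$. The standard identity

$$
\sum_{l=1}^{N-1}\cot\frac{\pi l}N\,\sin\frac{2\pi jl}N=N-2j,\qquad 0<j<N,
$$

shows that $\|C\|\le1$. Define the Hermitian matrix

$$
M=\sigma vv'+\frac L2(I-vv')+\frac L4\,\mathrm iC .
$$

Then $Mv=\sigma v$, and the other eigenvalues of $M$ lie in $[L/4,3L/4]$.

Let $b_1,\dots,b_N$ be the columns of $B=M^{1/2}$. Set $f_{i_r}(x)=\frac12|b_r^Hx|^2$, where $|\cdot|$ now denotes the complex modulus, and let all other blocks be zero. The gradient of $f_{i_r}$ is $b_rb_r^Hx$, and the gradient of $f$ is $Mx$.

Let $T$ be the strictly lower triangular matrix with entries $T_{rs}=W_{rs}M_{rs}$. By (2), the vector $z$ of residuals $z_r=b_r^H\psi_{i_r-1}$ satisfies $(I+\alpha T)z=Bx^k$, and $x^{k+1}=x^k-\alpha Bz$. Thus $x^{k+1}=Ax^k$, where

$$
(I-A)^{-1}=\frac1\alpha M^{-1}+B^{-1}TB^{-1}. \tag{25}
$$

We need two estimates for $T$. For $0<l<N$ we have $|c_l|\le1/(\pi\min\{l,N-l\})$. Bounding the row and column sums of $T$ gives

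$$
\|T\|\le\frac L2+\frac L{2\pi}(1+\ln N)\le\frac L4\ln N. \tag{26}
$$

Next, $\cot t\ge1/t-2/\pi$ for $0<t\le\pi/2$. Pairing $l$ with $N-l$, we obtain

$$
\frac1N\sum_{s<r}c_{r-s}=\sum_{0<l<N/2}\Big(1-\frac{2l}N\Big)c_l\ \ge\ \frac1\pi\sum_{0<l<N/2}\frac1l\Big(1-\frac{2l}N\Big)^2\ \ge\ \frac1\pi\Big(\ln\frac N2-2\Big).
$$

By (24), inserting the weights $W_{rs}$ changes the left-hand side by at most $\pi^{-1}\sum_{l\ge1}\exp(-l)<1/\pi$. Therefore

$$
\operatorname{Im}(v'Tv)=\frac L{4N}\sum_{s<r}W_{rs}c_{r-s}\ge\frac L{4\pi}(\ln N-4)\ge\frac L{8\pi}\ln N. \tag{27}
$$

Write $B^{-1}=\sigma^{-1/2}vv'+B_1$, where $\|B_1\|\le2/\sqrt L$. By (25) and (26), $(I-A)^{-1}=D+E$, where

$$
D=\frac1\alpha M^{-1}+\frac{v'Tv}\sigma\,vv',\qquad \|E\|\le\|T\|\Big(\frac4{\sqrt{\sigma L}}+\frac4L\Big)\le(\sqrt\kappa+1)\ln N .
$$

The matrix $D$ is normal. All its eigenvalues are real except one, say $\zeta_0$. By (27) and $\kappa\ge3000$,

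$$
\operatorname{Im}\zeta_0\ge\frac{\kappa\ln N}{8\pi}>2\|E\| .
$$

For $0\le t\le1$, every eigenvalue of $D+tE$ lies within $\|E\|$ of an eigenvalue of $D$, by the Bauer–Fike theorem. The disc of radius $\|E\|$ around $\zeta_0$ is disjoint from the other discs. By continuity in $t$, it contains an eigenvalue $\zeta$ of $D+E$, and $|\zeta|\ge\kappa\ln N/(16\pi)$.

Consequently $A$ has the eigenvalue $1-1/\zeta$, whose modulus is at least

$$
1-\frac{16\pi}{\kappa\ln N}\ge1-\frac{90}{\kappa\Lambda(\mu)} .\qquad\square
$$

The second ingredient of Proposition 2.1 is the limiting cost, which by (9) is at most $18L\alpha^2G^2\gamma(\mu)^2$ above $f^*$. This estimate also has the right order.

**PROPOSITION 3.2.** *Let $m\ge3$, $\mu\ge0$, and $L,G>0$. There are convex quadratic blocks on $\Re$, with $f''=L$ and $\max_j|g_j^*|=G$, such that for every $\alpha\in(0,2/L)$ the iterates converge to a point $x(\alpha,\mu)$ with*

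$$
f(x(\alpha,\mu))-f^*\ge\frac1{648}L\alpha^2G^2\gamma(\mu)^2 .
$$

*Proof.* Write $\gamma=\gamma(\mu)$, and let $r=\max\{1,\lfloor\gamma/3\rfloor\}$, so that $r\le m/3$. Let the first $r$ blocks be $Gx$, the last $r$ blocks be $-Gx$, and the others be zero. Then add $Lx^2/2$ to block $m-r+1$. The solution is $x^*=0$, and (2) becomes

$$
x^{k+1}=x^k-\alpha L(x^k-\alpha h),\qquad h=G\sum_{j=1}^rw_{m-r,j}.
$$

Hence $x(\alpha,\mu)=\alpha h$, and the excess cost is $L\alpha^2h^2/2$.

For $j\le r$, the sum of powers in $w_{m-r,j}$ has more than $r$ terms, and the sum defining $\xi_j$ has exactly $r$ additional terms. Therefore $w_{m-r,j}\ge\frac12$ if $\mu\le1$, and $w_{m-r,j}\ge\frac12\mu^{-r}$ if $\mu>1$.

If $\gamma\ge3$, then $r\ge\gamma/6$, and in the case $\mu>1$ we have $\mu^{-r}\ge\exp(-r(\mu-1))\ge2/3$. Thus $h\ge G\gamma/18$. If $\gamma<3$, then $\mu>4/3$ and $\gamma=1/(\mu-1)$, so $h\ge G/(2\mu)\ge G\gamma/8$. In both cases the claim follows. □

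These results describe the role of $\mu$ in the worst case. As $\mu$ increases from $0$ to $1$, the loss in rate against steepest descent falls from order $\log m$ to order $\log\log m$, while the limiting cost for a given stepsize keeps the same order. As $\mu$ increases beyond $1+1/m$, the limiting cost decreases like $(\mu-1)^{-2}$. A simple implementation is therefore to increase $\mu(k)$ geometrically and to take $\alpha^k=1/(6L\Lambda(\mu(k)))$. This requires no information beyond what steepest descent requires.

Several questions remain. Proposition 3.1 concerns constant stepsizes, and we have not determined whether varying stepsizes can remove the factor $\Lambda(\mu)$. We do not claim that stepsizes larger than (10) are unstable, and on favorable data they may be much faster. For nonquadratic blocks and constant parameters, we have bounded the distance to $X^*$, but we have not shown that the iterates have a limit. Finally, the convexity of every block is essential to our proofs, so they do not cover general neural network training problems.
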